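# Exact Sample Elicitation from One Ground Truth Sample, and the Majority Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A designer wants to collect training samples from self-interested agents, but knows neither the data distribution nor the agents' prior about it. We determine exactly when she can obtain the agents' true datasets in *every* equilibrium. On any infinite sample space, with at least two agents and three samples in total, this is possible for all stochastically relevant priors if and only if she holds at least one ground truth sample and no agent holds more than half of all the samples.

One simple mechanism covers every feasible case. With probability one half it swaps a reported sample with a ground truth sample, and a peer bets on whether the swap took place. If every agent holds less than half of the data, no assumption on the prior is needed: in every equilibrium the reports are exactly i.i.d. draws from the true distribution. Payments are bounded, agents may manipulate their whole datasets arbitrarily, and nothing depends on smoothness or dimension. The impossibility result holds for all mechanisms and is based on secret sharing.

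## 1 Introduction

Learning systems increasingly rely on data supplied by people who could fabricate or edit it. Wei et al. (2021) posed the problem of *sample elicitation*: paying agents so that they hand over true samples of a complex distribution, without asking them to describe that distribution. Their mechanism compares $n$ reports with $n$ ground truth samples through an estimated $f$-divergence. It is approximately truthful when the density ratio is bounded and smooth, with an error that worsens with the dimension. They close by asking for mechanisms that use fewer samples and are strictly, rather than approximately, truthful.

There are two obstacles. First, a designer who estimates a divergence inherits the estimation error. Second, making truth *an* equilibrium does not make the collected data trustworthy, since other equilibria may produce garbage.

We remove both obstacles by letting the agents act as one another's discriminators in a constant-sum game. The designer estimates nothing. Our results are as follows.

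- **One ground truth sample certifies arbitrarily many reported samples** (Theorem 3.1). If each agent holds less than half of the data, then for every prior, every equilibrium yields exactly i.i.d. samples. If each holds at most half and the prior is stochastically relevant, every equilibrium yields the very samples that the agents hold.
- **The incentives are strict and robust** (Theorems 3.2 and 3.3). Misreporting carries an explicit quadratic loss. When the two largest datasets have equal size, the guarantees extend to approximate equilibria and costly sampling.
- **One half is the exact threshold** (Theorem 4.1). If some agent holds a strict majority, every mechanism fails on some stochastically relevant prior, whatever messages, interaction and payments it uses.

The positive result rests on a rigidity property of exchangeable sequences. If $n\ge2$ points computed from $n$ samples are exchangeable with $n$ fresh samples, they give exactly the same prediction as the original samples. The negative result shows that this fails with $n-1$ fresh samples.

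**Related work.** The closest results concern datasets that are i.i.d. given an unknown distribution, which is also our model. Chen et al. (2020) make truth an equilibrium when the designer knows the prior, following peer prediction (Miller et al., 2005). Chen et al. (2023) treat Gaussian mean estimation. Clinton et al. (2025) handle general distributions, obtaining an exact equilibrium with a known prior and an approximate one without it. Azrieli et al. (2025) study which beliefs can be elicited with a given amount of trusted data. None of these gives an exact guarantee for all equilibria under an unknown prior.

Prior-free peer prediction either asks for distributions (Prelec, 2004; Zhang and Chen, 2014) or uses many independent tasks. Multi-task mechanisms are exact on finite alphabets (Kong, 2020) and approximate on continuous ones (Schoenebeck and Yu, 2021). See Kong (2026) and Aznag et al. (2026) for their limits. Without ground truth, relabeled equilibria cannot be excluded (Kong and Schoenebeck, 2019). Using a little trusted data to remove bad equilibria was studied by Jurca and Faltings (2005), Gao et al. (2016) and de Alfaro et al. (2016).

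The real-versus-fake game is that of GANs (Goodfellow et al., 2014; Nowozin et al., 2016) and of the Turing test (Groß et al., 2017). Robertson (2026) also makes the critic strategic, but gives critic and worker a common payoff. Undetectable deceptions are a standard obstruction in Bayesian implementation (Jackson, 1991; Matsushima, 1993). Our contribution is to determine when they exist for datasets. The proofs use an argument of Lax (1954) on symmetrizable operators and the secret sharing scheme of Ito et al. (1987).

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_{\le t}=(x_1,\dots,x_t)$. For a distribution $P$, we write $P^n$ for its $n$-fold product and $P\varphi=\int\varphi\,dP$. Multisets are added with multiplicity. For a multiset $d$ and a vector $p$ indexed by symbols, $p^d=\prod_\omega p_\omega^{d(\omega)}$. All functions are measurable.

## 2 Preliminary

### 2.1 Sample elicitation with an unknown prior

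Let $\Omega$ be a standard Borel space, such as a space of images or texts. A distribution $P$ on $\Omega$ is drawn from a prior $\Pi$. There are $N\ge2$ agents. Agent $i$ privately holds a dataset $x_i\in\Omega^{n_i}$, where $n_1\ge\dots\ge n_N\ge0$ and $n_1\ge1$. The designer privately holds ground truth samples $x^*\in\Omega^{n_0}$. Given $P$, all
$$T=n_0+n_1+\dots+n_N$$
samples are i.i.d. from $P$. The sizes are public. The prior is common knowledge among the agents and unknown to the designer. It may be a point mass, in which case the agents know $P$.

A *mechanism* is any protocol between the designer and the agents that does not depend on $\Pi$. It ends with a dataset $r_i\in\Omega^{n_i}$ and a payment for each agent $i$. A strategy is an arbitrary randomized function of everything the agent has seen. An *equilibrium* is a Bayesian Nash equilibrium: no agent can raise her expected payment by changing her strategy.

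**Definition 2.1.** A strategy profile is *truthful* if each $r_i$ is almost surely a reordering of $x_i$. It is *credible* if, for $\Pi$-almost every $P$, the conditional law of $(x^*,r_1,\dots,r_N)$ given $P$ is $P^T$. A mechanism is *fully truthful* for $\Pi$ if it has an equilibrium and all its equilibria are truthful.

### 2.2 Predictive distributions

Let $W_s=\int P^s\,d\Pi$ be the law of $s$ samples. For $x\in\Omega^s$, let $\mu(x)=\mathbb E[P\mid x]$ be the conditional law of one further sample.

**Definition 2.2 (Stochastic Relevance).** The prior $\Pi$ is *stochastically relevant* if, for each $s\in\{n_1,\dots,n_N\}$, there is a set $G_s$ with $W_s(G_s)=1$ on which $\mu(x)=\mu(x')$ only if $x'$ is a reordering of $x$.

This is the usual condition of peer prediction, applied to datasets. For example, a Dirichlet process prior has $\mu(x)=(\alpha P_0+\sum_t\delta_{x_t})/(\alpha+s)$ and is stochastically relevant.

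To compare predictions, fix a map $\Phi$ from $\Omega$ to a separable Hilbert space with $\|\Phi\|\le1/2$, and put $h(x)=\int\Phi\,d\mu(x)$. The function $h$ is determined up to a $W_s$-null set.

## 3 Sample Elicitation: An Adversarial Approach

### 3.1 The swap mechanism

In this section $n_0\ge1$. Fix constants $a$ and $b>0$, and let $K=(T-n_0)(N-1)$.

> **Algorithm 1** (Swap mechanism)
>
> 1. The agents simultaneously report $r_i\in\Omega^{n_i}$. Let $V=(x^*,r_1,\dots,r_N)$.
> 2. Draw uniformly one of the $K$ triples $(i,t,j)$ with $i\ne j$ agents and $t\in[n_i]$. Let $V'$ be $V$ with the entries $r_{i,t}$ and $x^*_1$ exchanged.
> 3. Draw a fair sign $\xi$. Show the *judge* $j$ the pair $(i,t)$, together with $V$ if $\xi=1$ and $V'$ if $\xi=-1$. She returns a guess $\hat\xi\in\{\pm1\}$.
> 4. Pay $a+b\xi\hat\xi$ to agent $j$, pay $a-b\xi\hat\xi$ to agent $i$, and pay $a$ to everyone else.

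Apart from the samples, the agents send one bit in total. The total payment is always $Na$, and payments are nonnegative if $a\ge b$.

**Theorem 3.1.** Let $n_0\ge1$ and $T\ge3$. For every prior, Algorithm 1 has a truthful equilibrium. Moreover:

1. If $n_1<T/2$, every equilibrium is credible.
2. If $n_1\le T/2$, every equilibrium satisfies $\mu(r_i)=\mu(x_i)$ almost surely for all $i$. If $\Pi$ is stochastically relevant, the mechanism is fully truthful.

An honest agent cannot lose the bet in expectation, so in equilibrium no judge can win it. But a judge with enough data can run a peer's strategy on her own samples, and this imitation exposes any bias. The largest agent is handled by first certifying everyone else and then using their reports as fresh samples. The proof is in §A.1.

### 3.2 Strict and robust incentives

**Theorem 3.2.** Let $n_0\ge1$ and $n_1<T/2$. For every prior, Algorithm 1 has a truthful equilibrium with the following property. For almost every dataset $x$, an agent who holds $x$ and reports $r$ lowers her conditional expected payment by exactly
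$$\frac{b}{2(T-n_0)}\,\|h(r)-h(x)\|^2,$$
however she acts as a judge. If $\Pi$ is stochastically relevant, $\Phi$ and $h$ can be chosen so that this loss is positive whenever $r$ is not a reordering of $x$.

An *$\epsilon$-coarse correlated equilibrium* is a random strategy profile, independent of the data, at which no agent gains more than $\epsilon$ by switching to a fixed strategy. This covers approximate equilibria and the average play of no-regret learners.

**Theorem 3.3.** Let $n_1<n_0+n_2$, for example $n_0=1$ and $n_1=n_2$.

1. In every $\epsilon$-coarse correlated equilibrium of Algorithm 1,
$$\sum_i\mathbb E\|h(r_i)-h(x_i)\|^2\le 2KN\epsilon/b .$$
2. Suppose that each agent first chooses privately how many of her $n_i$ samples to observe, at cost $\kappa$ each. Let $\gamma_i=\mathbb E\|h(x_i)-\mathbb E[h(x_i)\mid x_{i,\le n_i-1}]\|^2$. If $b\gamma_i>2K\kappa n_i$ whenever $n_i\ge1$, then in every equilibrium all samples are observed and the reports are credible.

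Both proofs are in §A.2.

**Remark 3.4.** (1) No density, smoothness or dimension enters these results. (2) The map $\Phi$ appears only in the analysis, so the bound in Theorem 3.3 holds for all $\Phi$ at once. (3) With $N=2$, $n_2=0$ and $n_0=n_1\ge2$, we obtain the sample sizes in the first setting of Wei et al. (2021). Adding a judge who holds no data thus gives exact truthfulness for stochastically relevant priors.

## 4 The Majority Barrier

A designer who knew a stochastically relevant prior could score $\mu(r_i)$ against one ground truth sample, whatever the dataset sizes. Without the prior, a threshold appears.

**Theorem 4.1.** Let $\Omega$ be infinite. If $n_0=0$ or $n_1>T/2$, no mechanism is fully truthful for all stochastically relevant priors.

The case $n_0=0$ is the familiar relabeling argument. For $n_1>T/2$, we build two priors whose samples look like shares of a secret. The majority holder can flip the secret by rewriting only her own shares, and this turns one prior exactly into the other. The proof is in §A.3. Together with Theorem 3.1, it gives the characterization.

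**Corollary 4.2.** Let $\Omega$ be infinite, $N\ge2$ and $T\ge3$. Some mechanism is fully truthful for all stochastically relevant priors if and only if $n_0\ge1$ and $n_1\le T/2$. In that case Algorithm 1 is such a mechanism.

## 5 Connection to GANs and Learning from the Reports

The judge's best expected value of $\xi\hat\xi$ is
$$\sup_{|g|\le1}\tfrac12\,\mathbb E\,[g(x_j,V)-g(x_j,V')].$$
This is the variational form of a total variation distance, and so an $f$-GAN objective. Wei et al. (2021) have the designer solve such a problem from samples. Here a peer solves it in expectation, which is why no estimation error arises.

In a credible equilibrium, any estimator of $P$ has the same law, given $P$, as it has on $T$ clean samples. Reconstruction guarantees proved for i.i.d. input therefore apply unchanged. Part of this survives above the threshold.

**Theorem 5.1.** Let $n_0\ge1$ and $T-n_1\ge2$, with $n_1$ arbitrarily large. Let $\bar r$ and $\bar x$ be the empirical distributions of $r_1$ and $x_1$. In every equilibrium of Algorithm 1, every bounded $\varphi$ satisfies
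$$\mathbb E(\bar r\varphi-P\varphi)^2=\mathbb E(\bar x\varphi-P\varphi)^2 .$$
If $\Pi$ is a Dirichlet process, the mechanism is fully truthful.

The proof is in §A.4.

## 6 Concluding Remarks

Exact prior-free sample elicitation is limited by how the data are divided among their owners, and not by their dimension or smoothness. Our results assume a common prior, public dataset sizes and fully rational judges. Theorem 4.1 concerns exact guarantees: its priors are specially constructed, and the misreport may have small probability. We leave open how much harm a majority holder can do, and whether credibility holds for all priors when $n_1=T/2\ge2$.

# Appendix

## A Proofs of Theorems

On a triple $(i,t,j)$, describe the judge by the conditional mean $g\in[-1,1]$ of her guess, given $x_j$ and the array she sees. That array includes her own report. Put
$$A_{itj}=\tfrac12\,\mathbb E\,[g(x_j,V)-g(x_j,V')].$$
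The expected payment of agent $k$ is then
$$u_k=a+\frac bK\Big(\sum_{i,t}A_{itk}-\sum_{t,j}A_{ktj}\Big),\qquad\text{so}\qquad\sum_ku_k=Na. \tag{1}$$

Suppose that $r_i=x_i$. Given $P$, the entries $x_{i,t}$ and $x_1^*$ are i.i.d. and independent of all other samples and of the other agents' reports. Hence, whatever the others do,
$$r_i=x_i\quad\Longrightarrow\quad A_{itj}=0\ \text{ for all }t,j. \tag{2}$$
The same holds conditionally on $(x_j,r_j)$.

### A.1 Proof of Theorem 3.1

The key lemma is proved in §B.1.

**Lemma A.1 (Rigidity).** Given $P\sim\Pi$, let $x\in\Omega^n$ and $y\in\Omega^m$ consist of i.i.d. samples from $P$. Let $r\in\Omega^n$ be independent of $(P,y)$ given $x$. Suppose that for every $t\in[n]$, exchanging $r_t$ and $y_1$ preserves the law of $(r,y)$. Then $(r,y)$ is exchangeable, and:

1. If $m\ge n+1$, the law of $r$ given $P$ is $P^n$ almost surely.
2. If $m\ge\max\{n,2\}$, then $r\sim W_n$ and $\mu(r)=\mu(x)$ almost surely.

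**Step 1: existence.** Let all agents report truthfully and guess at random, so that $g=0$. A deviating agent gains nothing as a reporter because $g=0$, and nothing as a judge by (2). This profile is an equilibrium.

**Step 2: swaps are invisible in equilibrium.** Fix any equilibrium. By (2), each agent can secure $a$ by reporting truthfully and guessing at random. By (1), therefore, $u_k=a$ for all $k$.

Let $V_j$ be $V$ with $r_j$ replaced by $x_j$. Fix a triple $(i,t,j)$ and let $V_j'$ be the swapped array. Agent $j$ can report truthfully, use any function $g$ of the array on this triple, and guess at random on the others. She then earns
$$a+\frac b{2K}\,\mathbb E\,[g(V_j)-g(V_j')].$$
This is at most $a$ for both $g$ and $-g$. Hence $V_j$ and $V_j'$ have the same law.

**Step 3: agents $i\ge2$.** Apply Step 2 with $j=1$, and keep only the coordinates $r_i$ and $y=(x_1^*,x_1)$. Lemma A.1 applies with $m=n_1+1\ge n_i+1$. So $r_i$ has law $P^{n_i}$ given $P$, and $\mu(r_i)=\mu(x_i)$. This step uses no bound on $n_1$.

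**Step 4: agent 1.** Apply Step 2 with $j=2$, and let $y=(x^*,x_2,r_3,\dots,r_N)$. Given $P$, the pairs $(x_i,r_i)$ and $x^*$ are mutually independent. By Step 3, $y$ therefore consists of $m=T-n_1$ i.i.d. samples from $P$, independent of $(x_1,r_1)$ given $P$. So Lemma A.1 applies.

If $n_1<T/2$, then $m\ge n_1+1$ and both parts of the lemma hold. Conditional independence across agents then gives credibility. If $n_1=T/2$, then $T\ge4$, so $m=n_1\ge2$ and part 2 holds.

In both cases $r_i$ and $x_i$ have law $W_{n_i}$ and $\mu(r_i)=\mu(x_i)$ for all $i$. Under stochastic relevance both lie in $G_{n_i}$ almost surely, so $r_i$ is a reordering of $x_i$. ∎

### A.2 Proofs of Theorems 3.2 and 3.3

We first show that single swaps can be combined into a proper scoring rule. Fix an agent $i$ with $n=n_i\ge1$. Choose $n$ *reference slots* of the array, outside $i$'s report and different from the slot of $x_1^*$. Suppose that, given $P$, their contents $y_1,\dots,y_n$ are i.i.d. from $P$ and independent of $(x_i,r_i,x_1^*)$.

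Let $\ell(w;y)=\|h(w)-\Phi(y)\|^2\in[0,1]$. The *prediction test* for position $t$ is
$$g_t=\ell(w_1,\dots,w_t,y_{t+1},\dots,y_n;\,y_1),$$
where $w$ is what the judge sees in $i$'s slots.

Condition on $(x_i,r_i)$. Let $H_t$ be the conditional mean of $\ell$ when its first argument is $r_{i,\le t}$ followed by $n-t$ fresh samples, and its second argument is one more fresh sample. Then $g_t(V)$ has conditional mean $H_t$. In $V'$ the entry $r_{i,t}$ is replaced by the fresh sample $x_1^*$, so $g_t(V')$ has conditional mean $H_{t-1}$.

Since $\mathbb E[\Phi(y_1)\mid x_i,r_i]=h(x_i)$,
$$H_n=\|h(r_i)-h(x_i)\|^2+\mathbb E[\ell(x_i;y_1)\mid x_i].$$
Also, $H_0$ depends only on $x_i$ and has mean $\mathbb E\,\ell(x_i;y_1)$. Telescoping gives
$$\sum_{t=1}^n\mathbb E\,[g_t(V)-g_t(V')\mid x_i,r_i]=\|h(r_i)-h(x_i)\|^2+R(x_i), \tag{3}$$
where $R$ does not depend on $i$'s strategy and $\mathbb E R(x_i)=0$.

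**Proof of Theorem 3.2.** Since $T-n_i-1\ge n_i$, reference slots exist for every $i$. Let everyone report truthfully and use the prediction tests. A deviating agent gains nothing as a judge, by the conditional form of (2). By (3), reporting $r$ instead of $x$ costs her $\frac{b(N-1)}{2K}\|h(r)-h(x)\|^2$. This is the stated loss, and it shows that the profile is an equilibrium.

For strictness, let $B_1,B_2,\dots$ be a countable algebra generating the $\sigma$-field of $\Omega$. Let $e_0,e_1,\dots$ be orthonormal, and take $\Phi=\sum_{k\ge1}2^{-k-1}\mathbf 1_{B_k}e_k$. Then $h(x)$ determines $\mu(x)$. Redefine $h=e_0/2$ outside $G_{n_i}$, which is a null set. For $x\in G_{n_i}$, the equality $h(r)=h(x)$ now forces $r$ to be a reordering of $x$. ∎

**Proof of Theorem 3.3.** Define fixed strategies $s_k^*$ as follows. Every agent reports truthfully. Agent 1 uses prediction tests on all other agents, and agent 2 uses them on agent 1. All other guesses are random. Each judge takes her reference slots from her own report and from $x_2^*,\dots,x^*_{n_0}$. There are enough of them because $n_1<n_0+n_2$.

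For any profile $s$, let $D_i=\mathbb E\|h(r_i)-h(x_i)\|^2$. By (1), (2) and (3),
$$\sum_k\big[u_k(s_k^*,s_{-k})-u_k(s)\big]=\frac b{2K}\sum_iD_i. \tag{4}$$
Averaging (4) over $s$ proves part 1.

For part 2, let $\pi_i$ be the probability that agent $i$ observes fewer than $n_i$ samples. This event is independent of the data, and on it $r_i$ is a randomized function of $n_i-1$ samples. Hence $D_i\ge\pi_i\gamma_i$. Switching to $s_i^*$ raises her expected cost by at most $\kappa n_i\pi_i$. By (4), the net gains from switching sum to at least
$$\sum_i\pi_i\Big(\frac{b\gamma_i}{2K}-\kappa n_i\Big).$$
In equilibrium this sum is at most zero, so every $\pi_i=0$. The profile is then also an equilibrium of the game without costs. Since $n_1<n_0+n_2$ implies $n_0\ge1$ and $n_1<T/2$, Theorem 3.1 gives credibility. ∎

### A.3 Proof of Theorem 4.1

**Case 1: $n_0=0$.** Pick two points of $\Omega$, called 0 and 1, and let $P$ be Bernoulli with a uniform parameter. After $k$ ones in $s$ samples, the predictive mean is $(k+1)/(s+2)$, so this prior is stochastically relevant. Flipping every sample preserves the joint law of the data. Given a truthful equilibrium, let each agent flip her samples before playing. This is again an equilibrium, and it is not truthful.

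**Case 2: $n_0\ge1$ and $n_1>T/2$.** We use the following lemma, proved in §B.2.

**Lemma A.2.** Let $n>m\ge1$. There are a finite alphabet $\Sigma$, priors $\Pi_+$ and $\Pi_-$ over distributions on $\Sigma$, and an involution $\tau$ of $\Sigma^n$ with the following properties.

1. Under each prior, all datasets of size $s\le n$ have positive probability, and distinct multisets of size $s$ have distinct predictive distributions.
2. For samples $x\in\Sigma^n$ and $y\in\Sigma^m$, the law of $(\tau x,y)$ under $\Pi_+$ equals the law of $(x,y)$ under $\Pi_-$.
3. For some $x$, the datasets $x$ and $\tau x$ have no symbol in common.

Take $n=n_1$ and $m=T-n_1$, and identify $\Sigma$ with a subset of $\Omega$. Both priors are stochastically relevant. Suppose that a mechanism has a truthful equilibrium $s$ under $\Pi_-$. Under $\Pi_+$, let agent 1 play $s_1$ as if she held $\tau x_1$, and let the others play as in $s$.

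Because $\tau$ is a bijection, composing with $\tau$ is a bijection on agent 1's strategies. By property 2, corresponding profiles have the same expected payments under the two priors. So the new profile is an equilibrium under $\Pi_+$. In it, $r_1$ is a reordering of $\tau x_1$. By properties 1 and 3, it is not truthful. ∎

### A.4 Proof of Theorem 5.1

Write $r=r_1$ and $x=x_1$. By Steps 2–4 of §A.1, $(r,y)$ is exchangeable, where $y$ consists of at least two fresh samples. Any two distinct entries of $(r,y)$ therefore have law $W_2$. This gives
$$\mathbb E\,\bar r\varphi=\mathbb E\,\bar x\varphi,\qquad \mathbb E(\bar r\varphi)^2=\mathbb E(\bar x\varphi)^2,\qquad \mathbb E[\bar r\varphi\cdot\varphi(y_1)]=\mathbb E[\bar x\varphi\cdot\varphi(y_1)].$$
In the third identity we may replace $\varphi(y_1)$ by $P\varphi$. Expanding the squares proves the first claim.

We may also replace $\varphi(y_1)$ by $\mu(x)\varphi$. For a Dirichlet process this is an affine function of $\bar x\varphi$ with positive slope. Hence $\mathbb E[\bar r\varphi\cdot\bar x\varphi]=\mathbb E(\bar x\varphi)^2$, and so $\mathbb E(\bar r\varphi-\bar x\varphi)^2=0$. Letting $\varphi$ range over a countable determining class gives $\bar r=\bar x$ almost surely. The other agents are truthful by Step 3, and an equilibrium exists by Step 1. ∎

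## B Lemmas and Proofs

### B.1 Proof of Lemma A.1

The law of $(r,y)$ is invariant under permutations of $y$ and under the stated exchanges. These generate all permutations, so $(r,y)$ is exchangeable.

**Part 1.** Let $Q_P^{(t)}$ be the law of $r_{\le t}$ given $P$. We show by induction on $t$ that $Q^{(t)}_P=P^t$ almost surely. The case $t=0$ is trivial. For a bounded $\varphi$ on $\Omega^t$, put
$$F(P)=Q_P^{(t)}\varphi-P^t\varphi,\qquad \psi(x)=\mathbb E[\varphi(r_{\le t})\mid x]-\varphi(x_{\le t}).$$
Then $P^n\psi=F(P)$. Consider the two variables
$$\varphi(r_{\le t})-\varphi(r_{\le t-1},y_1)\qquad\text{and}\qquad\psi(y_2,\dots,y_{n+1}).$$
Given $P$, they are independent and each has mean $F(P)$. For the first variable this uses the induction hypothesis. Their product therefore has expectation $\mathbb E F(P)^2$.

Exchanging $r_t$ and $y_1$ changes the sign of the product, so this expectation is zero. Thus $F=0$ almost surely. Letting $\varphi$ range over a countable determining class completes the induction.

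**Part 2.** We first show that
$$(r,y_1)\sim W_{n+1}. \tag{5}$$
If $m\ge n+1$, this follows from part 1. So let $m=n\ge2$. For bounded functions on $\Omega^n$, define
$$\langle f,g\rangle=\mathbb E[(P^nf)(P^ng)],\qquad (Mf)(x)=\mathbb E[f(r)\mid x],$$
where $M$ is computed from a fixed Markov kernel. The form is positive semidefinite. Write $\|\cdot\|$ for its seminorm.

We have $\langle Mf,g\rangle=\mathbb E[f(r)g(y)]$, which is symmetric in $f$ and $g$ by exchangeability. Hence, for $k\ge1$,
$$\|M^kf\|^2=\langle M^{k-1}f,M^{k+1}f\rangle\le\|M^{k-1}f\|\,\|M^{k+1}f\|.$$
If $\|Mf\|>\|f\|$, these inequalities force $\|f\|>0$ and then geometric growth of $\|M^kf\|$. This is impossible because $\|M^kf\|\le\sup|f|$. So $\|Mf\|\le\|f\|$ for all $f$.

Now take $f(x)=\varphi(x_1)$. By exchangeability,
$$\langle Mf,f\rangle=\mathbb E[\varphi(r_1)\varphi(y_1)]=\mathbb E[\varphi(y_2)\varphi(y_1)]=\|f\|^2 .$$
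Therefore $\|Mf-f\|^2=\|Mf\|^2-\|f\|^2\le0$. This says that $Q^{(1)}_P\varphi=P\varphi$ almost surely, so $r_1$ has law $P$ given $P$. Hence $(r_1,y_1,\dots,y_n)\sim W_{n+1}$, and exchangeability gives (5).

By (5), $r\sim W_n$, and for bounded $\varphi$,
$$\mu(r)\varphi=\mathbb E[\varphi(y_1)\mid r]=\mathbb E[\mu(x)\varphi\mid r].$$
Since $r$ and $x$ have the same law, $\mu(r)\varphi$ and $\mu(x)\varphi$ have the same second moment. A conditional expectation that preserves the second moment equals the original variable. So $\mu(r)\varphi=\mu(x)\varphi$ almost surely, and a countable determining class gives $\mu(r)=\mu(x)$. ∎

### B.2 Proof of Lemma A.2

Let $T=n+m$, and note that $n\ge2$.

**Step 1: shares and the involution.** Let $\mathcal I$ be the family of $n$-element subsets of $[T]$. Any two of them intersect, because $n>T/2$. A *key* is a vector $z\in\{0,1\}^{\mathcal I}$. A *symbol* consists of a position $j\in[T]$ and one bit for each $I\in\mathcal I$ that contains $j$. We say that the symbol *sees* those $I$. Let $\Sigma$ be the set of symbols.

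The *block* $B(z)$ is the set of the $T$ symbols, one per position, whose bits agree with $z$. A *quorum* is an $n$-element subset of a block. A quorum sees every $I$, so it determines its key.

Let $q\subset B(z)$ be a quorum with position set $I$. Define $\tau q$ by flipping bit $I$ in each of its symbols, and let $z'$ be $z$ with bit $I$ flipped. Then
$$\tau q\subset B(z'),\qquad \tau q\cap q=\emptyset,\qquad B(z')\setminus\tau q=B(z)\setminus q. \tag{6}$$
On $\Sigma^n$, let $\tau$ act entrywise in this way on orderings of quorums, and let it fix all other datasets. It is an involution and satisfies property 3.

**Step 2: decided multisets.** A set $S$ of symbols *allows* $(I,v)$ if there are at least $n$ positions at which $S$ has a symbol that either does not see $I$ or has bit $v$ at $I$. Call $S$ *decided* if there is no $I$ for which it allows both $(I,0)$ and $(I,1)$. A multiset is decided if its support is. We record three facts.

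(a) *Subsets of decided sets, blocks, and sets of at most $n$ symbols are decided.*

The first claim is clear. The block $B(z)$ is compatible with $(I,1-z_I)$ at only $m<n$ positions. A set of at most $n$ symbols that allowed both bits would occupy $n$ positions outside $I$, but there are only $m$ such positions.

(b) *All quorums in a decided set lie in one block.*

Indeed, a quorum of $B(z)$ allows $(I,z_I)$ for every $I$.

If a decided multiset $d$ contains a quorum of $B(z)$, call $C=\operatorname{supp}(d)\cap B(z)$ its *core* and $\rho=d-C$ its *remainder*. The quorums in $d$ are exactly the $n$-element subsets of $C$. Let $\mathcal D$ be the set of decided multisets of size $T$. A *move* replaces a quorum $q\subset d$ by $\tau q$.

(c) *A move keeps $d$ in $\mathcal D$, replaces its core $C$ by $(C\setminus q)\cup\tau q$, and preserves its remainder.*

Let $I$ be the position set of $q$. The move changes no position and no bit other than $I$, so the allowed pairs $(I',v)$ with $I'\ne I$ are unchanged. After the move, $n$ of the $T$ entries have bit $1-z_I$ at $I$. Only $m<n$ entries remain, so $(I,z_I)$ is not allowed. Thus the new multiset is decided. The claims about the core and the remainder follow from (6).

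Moves are reversible, so they partition $\mathcal D$ into classes. Let $L\subset\mathbb R^{\mathcal D}$ be the space of functions that are constant on classes. Let $\mathcal K$ be the convex cone generated by the vectors $(p^d)_{d\in\mathcal D}$, where $p$ ranges over distributions on $\Sigma$ with decided support.

**Step 3: $L$ meets the interior of $\mathcal K$.** Identify a linear functional on $\mathbb R^{\mathcal D}$ with the homogeneous polynomial $F(p)=\sum_dF_d\,p^d$. If $F$ vanishes on $\mathcal K$, then restricting it to the variables in $\operatorname{supp}(d)$ shows that $F_d=0$ for each $d$. So $\mathcal K$ has nonempty interior.

Suppose that $L$ misses this interior. By separation, there is a nonzero $F$ such that:

- $F(p)\ge0$ for all $p\ge0$ with decided support;
- the coefficients of $F$ sum to zero on each class.

A multiset without a quorum forms its own class, so its coefficient is zero. Among the multisets with $F_d\ne0$, choose $d=C+\rho$ with the smallest core. By (c), its class has the form $\{C_k+\rho\}_k$ with $|C_k|=|C|$. Let $Y=\operatorname{supp}(\rho)$.

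Restrict $F$ to the variables in the decided set $C_k\cup Y$. Each remaining monomial with a nonzero coefficient contains a quorum, so its core is a subset of $C_k$. By minimality its core is $C_k$. The restriction is therefore $p^{C_k}$ times a polynomial, and by continuity that polynomial is nonnegative for $p\ge0$. Setting its variables outside $Y$ to zero gives
$$J_k(p):=\sum_{\rho'}F_{C_k+\rho'}\,p^{\rho'}\ \ge\ 0\qquad\text{for all }p\ge0,$$
where $\rho'$ ranges over the multisets of size $|\rho|$ supported in $Y$.

For each such $\rho'$, the multiset $C_k+\rho'$ is decided and has core $C_k$. The available moves depend only on the core, so $\{C_k+\rho'\}_k$ is a class. Hence $\sum_kJ_k=0$. Nonnegativity forces every $J_k$ to vanish identically. In particular $F_d=0$, a contradiction.

**Step 4: the two priors.** Define $\Delta\in\mathbb R^{\mathcal D}$ by $\Delta(B(z))=(-1)^{\sum_Iz_I}$, and $\Delta(d)=0$ if $d$ is not a block. Extend all functions on $\mathcal D$ by zero to undecided multisets.

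By Step 3, the set $U$ of pairs $(w,\eta)\in L\times\mathbb R$ for which both $w\pm\eta\Delta$ lie in the interior of $\mathcal K$ is nonempty and open. For such a pair there are finitely supported measures $\Lambda_\pm$, on distributions with decided support, such that
$$\int p^d\,d\Lambda_\pm=(w\pm\eta\Delta)(d)\qquad\text{for every multiset }d\text{ of size }T.$$
Sum this over all sequences in $\Sigma^T$. Since $\Delta$ sums to zero, the two measures have the same total mass $Z$. Put $\Pi_\pm=\Lambda_\pm/Z$. A sequence of $T$ samples with multiset $d$ then has probability $(w\pm\eta\Delta)(d)/Z$.

Property 2 is now the identity
$$(w+\eta\Delta)(\tau x+y)=(w-\eta\Delta)(x+y).$$
If $x$ is not a quorum, then $\tau x=x$ and $x+y$ is not a block, so the identity holds. If $x$ is a quorum, then by (c) the multisets $x+y$ and $\tau x+y$ are either both undecided or in the same class, so $w$ agrees on them. By (6), one is a block exactly when the other is, and then their signs are opposite. The identity holds again.

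**Step 5: stochastic relevance.** Interior points of $\mathcal K$ have positive coordinates. By (a), every dataset of size $s\le n$ therefore has positive probability.

For $f\in\mathbb R^{\mathcal D}$ and a multiset $x$ of size $1\le s\le n$, define $\nu_f(x)\in\mathbb R^\Sigma$ by
$$\nu_f(x)_\omega=\sum_{v\in\Sigma^{T-s-1}}f(x+\omega+v).$$
The predictive distribution of $x$ under $\Pi_\pm$ is proportional to $\nu_{w\pm\eta\Delta}(x)$. We need these vectors to be linearly independent for each pair $x\ne x'$ of equal size.

Their $2\times2$ minors are polynomials in $(w,\eta)$, and finitely many proper algebraic subsets cannot cover $U$. So it suffices to find, for each pair, one $f\in L+\mathbb R\Delta$ for which $\nu_f(x)$ and $\nu_f(x')$ are independent. Let $\mathbf 1\in L$ be the constant function on $\mathcal D$.

*First suppose that $x\subset B(z)$ is a quorum and $x'=\tau x$.* By (c), $\nu_{\mathbf 1}(x)=\nu_{\mathbf 1}(x')$, and this vector is positive on the symbols of $x$. By (6), $\nu_\Delta(x)=-\nu_\Delta(x')$, and this vector is nonzero and supported on $B(z)\setminus x$. So $f=\mathbf 1+\Delta$ works.

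*Now take any other pair.* Pick $\omega\in x$, and let $e\in L$ be the indicator of the class of $x+(T-s)\omega$. This class is $\{x+m\omega,\ \tau x+m\omega\}$ if $x$ is a quorum, and a singleton otherwise. Only $x+(T-s)\omega$ contains $x$, by (6) and $n\ge2$. Hence $\nu_e(x)=\delta_\omega$.

The multiset $x'+(T-s)\omega$ is not in the class. So either $\nu_e(x')$ is positive at some symbol other than $\omega$, or $\nu_e(x')=0$. In the first case $f=e$ works.

In the second case, choose $\omega'\ne\omega$, taking it from $x'$ if possible. The multiset $x'+(T-s)\omega'$ has at most $n$ distinct symbols, so $\nu_{\mathbf 1}(x')_{\omega'}>0$ by (a). For $f=\mathbf 1+\lambda e$, the minor on the coordinates $(\omega,\omega')$ is affine in $\lambda$ with slope $\nu_{\mathbf 1}(x')_{\omega'}$. It is therefore nonzero for some $\lambda$.

A generic $(w,\eta)\in U$ thus satisfies property 1, which completes the proof. ∎
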